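# Minimax-Optimal Policy Learning for Exogenous Contextual MDPs with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In many decision problems, the agent sees a fresh random context before each action, and this context affects both the reward and the next state. We study discounted Markov decision processes (MDPs) of this kind, with $S$ controlled states, $A$ actions, effective horizon $H=(1-\gamma)^{-1}$, unknown dynamics and arbitrarily many contexts. Pla, Richard, Abeille and Perchet (2026) learn an $\varepsilon$-optimal policy from $\widetilde O(S^2AH^4/\varepsilon^2)$ offline samples and $\widetilde O(AH^3/\varepsilon^2)$ samples per decision, and leave the optimal offline sample size open. We show that, up to logarithmic factors, it equals
$$\frac{SAH^3\min\{S,\sqrt H\}}{\varepsilon^2}.$$
Thus the tabular rate $SAH^3/\varepsilon^2$ is unattainable. The dependence on $S$ is quadratic when $S\le\sqrt H$, and the horizon exponent is $7/2$ when $S\ge\sqrt H$. The upper bound also holds for estimating optimal values.

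## 1 Introduction

Reinforcement learning (RL) is often applied to systems whose state is only partly under the agent's control. An advertiser controls its budget but not the next visitor, and a retailer controls its stock but not the next customer. An *exogenous contextual MDP* models such a system by a controlled state together with a context, which is drawn independently at every step and revealed before the action.

The context space is typically so large that the same context is never seen twice. When the dynamics are unknown, a simulator must then be used at two different times.

- *Offline*, the agent learns the value of each controlled state, averaged over future contexts.
- *At decision time*, it learns where each action leads in the context at hand.

Pla et al. [PRAP26] formalized this protocol. With $S$ controlled states, $A$ actions and effective horizon $H$, they showed that $\widetilde O(SH^3/\varepsilon^2)$ offline samples suffice to evaluate a fixed policy. To extract an $\varepsilon$-optimal policy or estimate an optimal value, their algorithm uses $\widetilde O(S^2AH^4/\varepsilon^2)$ offline samples. This exceeds the minimax rate without contexts [AMK13] by a factor of $SH$, and they state the optimal offline complexity as an open problem.

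> *How many offline samples does near-optimal control require when the dynamics depend on the context in an unknown way?*

**Our contributions.** We answer this question up to logarithmic factors. Let $\rho:=\min\{S,\sqrt H\}$.

- We give an algorithm that extracts an $\varepsilon$-optimal policy, and estimates optimal values to accuracy $\varepsilon$, from
$$\widetilde O\left(\frac{SA\rho H^3}{\varepsilon^2}\right)$$
offline samples, for every $\varepsilon\in(0,1]$. This improves on [PRAP26] by a factor of $\max\{H,S\sqrt H\}$, with the same decision-time cost.
- We prove that policy extraction requires
$$\Omega\left(\frac{SA\rho H^3}{\varepsilon^2}\right)$$
offline samples, unless $\Omega(A\rho H^3/\varepsilon^2)$ samples per decision are spent on states other than the current one. This holds even if the context distribution is known.

The matching lower bound concerns policy extraction. For value estimation we prove only the improved upper bound.

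## 2 Problem formulation

**Exogenous contextual MDPs.** A model is a tuple $(\mathcal X,\mathcal Z,\mathcal A,P,r,\mu,\gamma)$. The sets of controlled states $\mathcal X$, contexts $\mathcal Z$ and actions $\mathcal A$ are finite, with $S=|\mathcal X|$ and $A=|\mathcal A|$. At time $t$, the agent observes $x_t$ and an independent context $z_t\sim\mu$. It chooses $a_t$, receives $r(x_t,a_t,z_t)\in[0,1]$, and moves to $x_{t+1}\sim P(\cdot\mid x_t,a_t,z_t)$. We take $\gamma\in[1/2,1)$, so that $H=(1-\gamma)^{-1}\ge2$.

**Value functions.** For a policy $\pi:\mathcal X\times\mathcal Z\to\mathcal A$, let $V^\pi(x,z)$ be the expected discounted reward from $(x,z)$. Let $\pi^\star$ be an optimal policy and $V^\star=V^{\pi^\star}$. Omitting the context means averaging over it: $V^\pi(x):=\mathbb E_{z\sim\mu}V^\pi(x,z)$.

For $V\in\mathbb R^{\mathcal X}$, write $P_{x,a,z}V:=\sum_{x'}P(x'\mid x,a,z)V(x')$ and
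$$(\mathcal TV)(x):=\mathbb E_{z\sim\mu}\max_a\{r(x,a,z)+\gamma P_{x,a,z}V\}.$$
The operator $\mathcal T$ is a monotone $\gamma$-contraction whose fixed point is the averaged optimal value $V^\star$. Hence $V\le\mathcal TV$ implies $V\le V^\star$. Moreover, $V^\star(x,z)=\max_a\{r(x,a,z)+\gamma P_{x,a,z}V^\star\}$.

**Sampling protocol.** The reward function is known, while $P$ and $\mu$ are unknown. One call to the generative model returns either a draw from $\mu$ or a draw from $P(\cdot\mid x,a,z)$ at a chosen triple.

**Definition 1** ([PRAP26]). An algorithm with budget $(n,m)$ makes at most $n$ adaptive calls offline. Given a query $(x,z)$, it makes at most $m$ further calls and answers. Samples drawn for different queries are not shared.

- In *best-policy extraction* (BPE), the answer is an action. Answering every pair once defines a policy $\widehat\pi$. The algorithm is $(\varepsilon,\delta)$-correct if, for every model and every $(x,z)$,
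$$\mathbb P\big(V^\star(x,z)-V^{\widehat\pi}(x,z)>\varepsilon\big)\le\delta.$$
- In *best-value estimation* (BVE), the answer is a number. The algorithm is $(\varepsilon,\delta)$-correct if, for every model and every $(x,z)$, this number is within $\varepsilon$ of $V^\star(x,z)$ with probability at least $1-\delta$.

## 3 Penalized multilevel value iteration

### 3.1 The algorithm

**Parameters.** Let $C_0$, and then $C_1$, be sufficiently large universal constants. Set
$$L=\log\frac{8SAH}{\varepsilon\delta},\quad J=\lceil\log_2H\rceil+2,\quad \eta=\frac{\varepsilon}{200J},\quad \kappa=\frac{\eta}{H^2},\quad \lambda_j=2j\kappa\quad(1\le j\le J).$$
Let $N$ be the smallest power of two with $N\ge C_0L^3H^3/\eta^2$, and put
$$\iota=\log(64AH^2N),\qquad \ell_0=\lceil\log_2H\rceil,\qquad \ell_1=\log_2N.$$
Value estimates lie on the grid $\mathcal G=(\eta/H)\mathbb Z\cap[0,H]$. We write $\lfloor y\rfloor_{\mathcal G}$ for the largest grid point not exceeding $y$.

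**Penalized temporal differences.** For $V\in[0,H]^{\mathcal X}$ and $0\le\lambda\le\lambda_J$, define
$$Y^V:=r(x,a,z)+\gamma V(x')-V(x),\qquad w(y):=y^2+\frac H\rho|y|,\qquad f_{V,\lambda}:=Y^V-\lambda w(Y^V).$$
We have $|Y^V|\le H$, $w(Y^V)\le2H|Y^V|$ and $\lambda_J\le1/(2H^2)$. Therefore
$$|f_{V,\lambda}-Y^V|\le\min\{1,|Y^V|\}.\tag{3.1}$$

**Estimating the value of one context.** Fix $x$. A *payoff* is a function $f(a,z,x')$ with $|f|\le2H$. Given a context and $b$ sampled successors for each action, let $\widehat q_a$ and $\widehat s_a$ be the empirical means of $f$ and $f^2$. Define
$$G_b[f]:=\operatorname{clip}_{[-2H,2H]}\ \operatorname{soft}_{9H\iota/b}\Big(\max_a\Big\{\widehat q_a-\sqrt{2\widehat s_a\iota/b}\Big\}\Big),\tag{3.2}$$
where $\operatorname{soft}_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$.

**Averaging over contexts.** A *level-$\ell$ sample* at $x$ consists of one context from $\mu$ and $2^\ell$ successors for each action. Given a reference vector $U$ and a payoff $f$, let
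$$\Gamma_{-1}=0,\qquad \Gamma_\ell=G_{2^\ell}[Y^U]\quad(0\le\ell\le\ell_0),\qquad \Gamma_\ell=G_{2^\ell}[f]\quad(\ell_0<\ell\le\ell_1).$$
The *increment* of a level-$\ell$ sample is $\Gamma_\ell-\Gamma_{\ell-1}$, where $\Gamma_{\ell-1}$ uses the first half of the successors. Independent samples are grouped into two kinds of blocks.

- A *coarse block* has $\lceil\rho N/2^\ell\rceil$ samples at each level $0\le\ell\le\ell_0$. Its statistic $\Phi$ is the sum, over these levels, of the average increment. It depends on $U$ but not on $f$.
- A *fine block* has $N/2^\ell$ samples at each level $\ell_0<\ell\le\ell_1$. Its statistic $\Psi[f]$ is defined in the same way, and satisfies $|\Psi[f]|\le4H\ell_1$.

**Reusing the fine blocks.** The same fine blocks will be evaluated at adaptively chosen payoffs. We access them through the following known result.

**Lemma 1.** *Let $\omega_1,\dots,\omega_B$ be i.i.d., let $\mathcal F$ be a finite class of $\{0,1\}$-valued functions, and let $\delta'\in(0,1/2)$. Suppose that, for a sufficiently large universal constant $C$,*
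$$B\ge C\min\big\{\log(2|\mathcal F|/\delta'),\ \sqrt Q\log^2(2Q/\delta')\big\}.$$
*Then there is a mechanism that answers $Q$ adaptively chosen queries $\varphi\in\mathcal F$ so that, with probability at least $1-\delta'$, every answer is within $1/4$ of $\mathbb E\varphi(\omega)$ for a fresh $\omega$. The queries may depend on previous answers and on any randomness independent of the sample.*

The first bound follows from Hoeffding's inequality and a union bound. The second is the guarantee for adaptive statistical queries of Bassily et al. [BNS+16], at constant accuracy.

Our queries are $\mathbf 1\{\Psi[f_{V,\lambda_j}]\le y\}$, where $V\in\mathcal G^{\mathcal X}$, $1\le j\le J$, and $y\in(\eta/H)\mathbb Z$ with $|y|\le4H\ell_1+1$. To estimate $\mathbb E\Psi[f_{V,\lambda_j}]$ by *bisection*, start with the two extreme thresholds $y_-<y_+$. Query a middle threshold, and let it replace $y_+$ if the answer is at least $1/2$ and $y_-$ otherwise. Return $y_+$ once the two are adjacent.

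**Algorithm 1 (offline phase).** Start with $V=0$ and $u=H$. While $u>\varepsilon/2$, perform the following round.

1. Set $U=V$. At each $x$, draw $\lceil C_1L\rceil$ new coarse blocks, and let $\widehat\Phi_x$ be the median of their statistics.
2. At each $x$, draw $\lceil C_1\rho L^3\rceil$ new fine blocks, and give them to a separate copy of the mechanism in Lemma 1.
3. Repeat the following $\lceil2H\rceil$ times. For every $x$ and $j$, obtain $\widehat\Psi_{x,j}$ by bisection for the payoff $f_{V,\lambda_j}$, and set $\widehat F_{x,j}=\widehat\Phi_x+\widehat\Psi_{x,j}$. Then update all states simultaneously:
$$V(x)\leftarrow\Big\lfloor V(x)+\Big(\max_j\widehat F_{x,j}-\frac{(3+u)\eta}{H}\Big)_+\Big\rfloor_{\mathcal G}.\tag{3.3}$$
4. Set $u\leftarrow u/2$.

Output $\widehat V=V$.

**Algorithm 2 (answering a query $(x,z)$).**

- For BPE, draw $\lceil C_1LH^3/\varepsilon^2\rceil$ successors per action. Return an action maximizing the empirical mean of $Y^{\widehat V}+\alpha(Y^{\widehat V})^2$, where $\alpha=\varepsilon/(36H^2)$.
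- For BVE, draw $\lceil C_1LH^2/\varepsilon^2\rceil$ successors per action. Return the largest empirical mean of $r(x,a,z)+\gamma\widehat V(x')$.

### 3.2 Main results

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithms 1 and 2 are $(\varepsilon,\delta)$-correct for BPE and for BVE, with*
$$n=O\left(\frac{SA\rho H^3L^{10}}{\varepsilon^2}\right).$$
*The query budget is $m=O(AH^3L/\varepsilon^2)$ for BPE and $m=O(AH^2L/\varepsilon^2)$ for BVE. All decision-time calls are made at the queried pair.*

We note two features of this result.

- *No dependence on the context space.* The number of contexts does not appear, even inside a logarithm.
- *Decision-time cost.* The query budgets equal those of [PRAP26] up to logarithms. That paper also shows that BPE needs $\Omega(H^3/\varepsilon^2)$ calls per query when the offline budget is independent of $|\mathcal Z|$.

**Comparison with [PRAP26].** Their algorithm estimates $\mathcal TV$ to accuracy $O(\varepsilon/H)$, uniformly over $V\in[0,H]^{\mathcal X}$. That accuracy costs $H^4/\varepsilon^2$ samples per state and action, and uniformity costs a further factor of $S$. Algorithm 1 tolerates larger errors where the temporal differences are large, and reduces the overhead over the tabular rate from $SH$ to $\rho$.

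## 4 A matching lower bound

Let $m^\circ\le m$ be the largest number of transition calls that an algorithm makes, while answering one query, at controlled states *other than the queried one*.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $S\ge12$, $A\ge2$, $H\ge2$, $0<\varepsilon\le c\rho$ and $|\mathcal Z|\ge C\rho^2H^2\varepsilon^{-2}\log S$. Every $(\varepsilon,1/4)$-correct algorithm for BPE satisfies*
$$\frac nS+m^\circ\ \ge\ c\,\frac{A\rho H^3}{\varepsilon^2}.$$
*This remains true if $\mu$ is known to be uniform and the reward depends only on the controlled state.*

This has the following consequences.

- *Minimax offline complexity.* Among algorithms with $m^\circ\le cA\rho H^3/(2\varepsilon^2)$, the optimal offline budget is $\widetilde\Theta(SA\rho H^3/\varepsilon^2)$. This class contains every algorithm that samples only at the queried state at decision time, however often, including ours and that of [PRAP26]. Once $\rho$ exceeds a constant multiple of $L$, it also contains every algorithm with the query budget of Theorem 1.
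- *Two regimes.* The rate is $S^2AH^3/\varepsilon^2$ for $S\le\sqrt H$, and $SAH^{7/2}/\varepsilon^2$ for $S\ge\sqrt H$.
- *A separation from neighboring problems.* The horizon exponent is $3$ without contexts [AMK13]. It is also $3$ with known dynamics, and for evaluating a fixed policy [PRAP26]. The extra factor arises only when contexts, unknown dynamics and optimization are all present.

## 5 A glimpse of our technical approaches

- **The source of the extra factor.** An action that appears to gain $D$ can conceal a loss of order $H$ that occurs with probability about $D/H$. Telling it apart from a safe action takes about $H/D$ samples. When we average over contexts, variance times cost is therefore of order $HD$ instead of $D^2$. The sample size is then governed by the discounted sum of *absolute* temporal differences. We bound this sum by $2\rho H$, combining the total variance argument of [AMK13] with a discrete form of Tanaka's local time formula. A random walk on about $\rho$ value levels attains this order and gives Theorem 2.
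- **A multilevel estimator that ignores noisy suboptimal actions.** Like [PRAP26], we use multilevel Monte Carlo [GG19]. In (3.2), an empirical Bernstein penalty [MP09] removes the variances of suboptimal actions from the error. Soft thresholding [DJ94] makes the remaining error small whenever the context has nearly average value.
- **Several penalty weights.** The estimation error depends on the currently greedy action, which may be far noisier than the optimal one. Among $O(\log H)$ penalty weights, convexity guarantees one whose error is absorbed by a slightly larger penalty. This lets us run the monotone halving scheme of [SWW+18] with errors measured along $\pi^\star$.
- **Separating coarse and fine levels.** Coarse levels pay a factor $\rho$ for rare events, but are evaluated only once per round. Fine levels avoid that cost, but are evaluated adaptively. The data at one state influence the iteration through only $\widetilde O(H)$ scalar answers. Stable medians, as in [FS17], therefore allow reuse at a cost of $\widetilde O(\rho)$. The two overheads add and do not multiply.

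## 6 Additional related literature

For tabular MDPs with a generative model, the minimax rate $SAH^3/\varepsilon^2$ was established for value estimation in [AMK13]. It was attained for policies by variance-reduced value iteration [SWW+18] and by model-based planning [AKY20]. Yang and Wang [YW19] obtained the same horizon dependence when all transitions are known convex combinations of a few anchor distributions. In our setting, the transition on pairs $(x,z)$ is a convex combination of the $S$ distributions $\delta_{x'}\otimes\mu$, but the weights are unknown and must be sampled.

Exogenous inputs with known controlled dynamics are studied in [SFC+23, WSSW24, MSR26]. In those models, an observed input determines the transition law of every action, so there is no inner expectation to estimate. The reuse of samples under adaptive queries through differential privacy originates in [DFH+15]. We use the sharper bound of [BNS+16].

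## 7 Discussion

We have determined, up to logarithmic factors, the offline sample complexity of policy extraction in exogenous contextual MDPs. Three questions remain.

- *Value estimation.* The proof of Theorem 1 turns any $V\ge0$ with $V\le\mathcal TV$ and $\|V-V^\star\|_\infty\le\varepsilon/2$ into a good policy, so Theorem 2 also applies to computing such a vector. A bare estimate of $V^\star$ might be cheaper.
- *Large query budgets.* The tradeoff between $n$ and $m$ is open when each decision may use more than $A\rho H^3/\varepsilon^2$ calls at other states.
- *Low accuracy.* Theorem 1 assumes $\varepsilon\le1$, whereas values can be as large as $H$.

## A Notations

Inequalities between vectors are entrywise. We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$ for the positive and negative parts, except for the two bisection endpoints. The symbol $\lesssim$ hides a universal constant, and $\operatorname{sd}$ denotes standard deviation. Let $P^\star$ be the transition matrix of the controlled state under $\pi^\star$, averaged over contexts.

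We use Bernstein's inequality in the following form. If $b$ i.i.d. variables have variance at most $\sigma^2$ and lie within $R$ of their mean, then with probability at least $1-2e^{-t}$ their average is within
$$\sqrt{2\sigma^2t/b}+2Rt/(3b)\tag{A.1}$$
of the mean.

For a fixed state $x$ and a payoff $f$, let $q_f(a,z)$ and $s_f(a,z)$ be the means of $f$ and $f^2$ under $x'\sim P(\cdot\mid x,a,z)$. Let $g_f(z)=\max_aq_f(a,z)$.

For fixed $x$ and $V$, choose a maximizer $a_\lambda(z)$ of $q_{f_{V,\lambda}}(\cdot,z)$, and set
$$F(\lambda):=\mathbb E_z\,g_{f_{V,\lambda}}(z),\qquad v(\lambda):=\mathbb E_z\,\mathbb E\big[w(Y^V)\mid x,a_\lambda(z),z\big]\in[0,2H^2].$$
Then $F$ is nonincreasing and $F(0)=(\mathcal TV-V)(x)$. Using the action $a_\lambda(z)$ at another weight $\lambda'$ gives
$$F(\lambda')\ge F(\lambda)+(\lambda-\lambda')v(\lambda).\tag{A.2}$$

## B Analysis of the algorithm (Proof of Theorem 1)

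### B.1 Proof of Theorem 1

The proof rests on two lemmas. The first controls temporal differences along a trajectory.

**Lemma 2.** *Let $V\in[0,H]^{\mathcal X}$. Run a policy $\pi$ from any $x_0$ with $z_0\sim\mu$. Let $Y_t$ be the value of $Y^V$ at step $t$, and let $\bar Y(x)=\mathbb E[Y_t\mid x_t=x]$. Then*
$$\mathbb E\sum_{t\ge0}\gamma^tY_t^2\le2H^2+2H\,\mathbb E\sum_{t\ge0}\gamma^t\big(\bar Y(x_t)\big)_-.\tag{B.1}$$
*If $V=V^\star$ and $\pi=\pi^\star$, then*
$$\mathbb E\sum_{t\ge0}\gamma^tw(Y_t)\le4H^2.\tag{B.2}$$

*Proof.* See Appendix B.2.

The second controls the statistics of a single fresh block.

**Lemma 3.** *Fix a state $x$, a weight $\lambda\in[0,\lambda_J]$, and $U,V\in[0,H]^{\mathcal X}$ with $0\le V-U\le u$. With $\Psi=\Psi[f_{V,\lambda}]$,*
$$\operatorname{Var}\Phi+\operatorname{Var}\Psi+\big(\mathbb E\Phi+\mathbb E\Psi-F(\lambda)\big)^2\lesssim\frac{\iota^2\ell_1}{N}\big(v(\lambda)+H(1+u)^2\big).$$

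*Proof.* See Appendix B.3.

**Step 1: the good event.** There are $I=\lceil\log_2(2H/\varepsilon)\rceil$ rounds. Put $\delta'=\delta/(4SI)$. Fix a round and a state $x$, and condition on all earlier rounds.

By Chebyshev's inequality, each coarse statistic is within $3\operatorname{sd}(\Phi)$ of its mean with probability at least $8/9$. By Hoeffding's inequality, with probability at least $1-\delta'$ the median satisfies
$$|\widehat\Phi_x-\mathbb E\Phi|\le3\operatorname{sd}(\Phi).\tag{B.3}$$

The mechanism at $x$ receives $Q=O(HL^2)$ queries from a fixed class with $\log|\mathcal F|=O(SL)$. The rest of the algorithm sees the fine blocks at $x$ only through the answers. Lemma 1 therefore applies with $\lceil C_1\rho L^3\rceil$ blocks, and all answers are accurate to $1/4$ with probability at least $1-\delta'$.

On this event, Chebyshev's inequality shows that a threshold below $\mathbb E\Psi-3\operatorname{sd}(\Psi)$ receives an answer at most $1/9+1/4<1/2$. A threshold above $\mathbb E\Psi+3\operatorname{sd}(\Psi)$ receives an answer at least $8/9-1/4>1/2$. Bisection thus maintains
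$$y_+\ge\mathbb E\Psi-3\operatorname{sd}(\Psi),\qquad y_-\le\mathbb E\Psi+3\operatorname{sd}(\Psi),$$
and its output satisfies
$$|\widehat\Psi_{x,j}-\mathbb E\Psi|\le3\operatorname{sd}(\Psi)+\eta/H.\tag{B.4}$$
Here the moments refer to a fresh block with the payoff held fixed. By a union bound, (B.3) and (B.4) hold throughout Algorithm 1 with probability at least $1-\delta/2$. We work on this event from now on.

**Step 2: one update.** Suppose that $0\le V-U\le u$, and put $\sigma=(3+u)\eta/H$. Since $\iota,\ell_1\lesssim L+\log C_0$, combining (B.3), (B.4) and Lemma 3 gives, for large enough $C_0$,
$$|\widehat F_{x,j}-F(\lambda_j)|\le\sqrt{\frac{\eta^2}{H^3}\big(v(\lambda_j)+H(1+u)^2\big)}+\frac\eta H\le\kappa v(\lambda_j)+\sigma.\tag{B.5}$$
The last step uses $\sqrt{\eta^2v/H^3}\le\kappa v+\eta/H$. We claim that
$$F(\lambda_J)-\sigma-\frac\eta H\ \le\ \max_j\widehat F_{x,j}\ \le\ F(0)+\sigma.\tag{B.6}$$
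For the upper bound, (A.2) and $\lambda_j\ge\kappa$ give $F(\lambda_j)+\kappa v(\lambda_j)\le F(0)$. For the lower bound there are two cases.

1. Suppose that $v(\lambda_{j+1})\ge v(\lambda_j)/2$ for some $j<J$. By (A.2),
$$F(\lambda_j)\ge F(\lambda_{j+1})+2\kappa v(\lambda_{j+1})\ge F(\lambda_J)+\kappa v(\lambda_j).$$
Then (B.5) gives $\widehat F_{x,j}\ge F(\lambda_J)-\sigma$.
2. Otherwise $v(\lambda_J)\le2H^2/2^{J-1}\le H$. Then (B.5) gives $\widehat F_{x,J}\ge F(\lambda_J)-\eta/H-\sigma$.

**Step 3: each round halves the error.** We show by induction that every round starts with
$$0\le U\le\mathcal TU,\qquad V^\star-U\le u.$$
This is true in the first round. Let $V_0=U,V_1,\dots,V_R$ be the iterates of a round, where $R=\lceil2H\rceil$.

Suppose that $U\le V_t\le\mathcal TV_t$. Then $V_t\le V^\star\le U+u$, so Step 2 applies. By (3.3) and (B.6),
$$V_t\le V_{t+1}\le\mathcal TV_t\le\mathcal TV_{t+1}.$$
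Hence the supposition holds for all $t$. The number rounded in (3.3) lies in $[0,H]$, so rounding loses at most $\eta/H$. Therefore
$$V_{t+1}(x)\ge V_t(x)+F(\lambda_J)-(8+2u)\eta/H.$$

We bound $F(\lambda_J)$ from below by using the actions of $\pi^\star$. Since $|Y^{V_t}-Y^{V^\star}|\le u\le H$, we have $w(Y^{V_t})\le2w(Y^{V^\star})+3Hu$. Let $w^\star(x)$ be the mean of $w(Y^{V^\star})$ at $x$ under $\pi^\star$. Then
$$V^\star-V_{t+1}\le\gamma P^\star(V^\star-V_t)+2\lambda_Jw^\star+3\lambda_JHu+(8+2u)\eta/H.$$
By (B.2), $\sum_t(\gamma P^\star)^tw^\star\le4H^2$. Unrolling the recursion, with $\gamma^R\le1/7$ and $\lambda_JH^2=2J\eta$, yields
$$V^\star-V_R\le\frac u7+24J\eta+8J\eta u\le\Big(\frac17+\frac{48}{200}+\frac8{200}\Big)u\le\frac u2.$$
Here we used $J\eta=\varepsilon/200$ and $\varepsilon\le\min\{1,2u\}$. This completes the induction, and the output satisfies
$$0\le\widehat V\le\mathcal T\widehat V,\qquad0\le V^\star-\widehat V\le\varepsilon/2.\tag{B.7}$$

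**Step 4: answering queries.** For BVE, correctness follows from (B.7), Hoeffding's inequality and a union bound over actions.

For BPE, our rule is a variant of the optimistic rule in [PRAP26]. Write $Y=Y^{\widehat V}$. At a pair $(x,z)$, let $q_a$ and $s_a$ be the means of $Y$ and $Y^2$ under action $a$. Call the pair *good* if, for every $a$, the empirical mean of $Y+\alpha Y^2$ is within $\alpha s_a+\alpha H$ of $q_a+\alpha s_a$.

Since $|Y+\alpha Y^2|\le2|Y|$, the deviation in (A.1) for $b$ samples is at most
$$\sqrt{8s_at/b}+3Ht/b\le\alpha s_a+\frac{2t}{\alpha b}+\frac{3Ht}b.$$
Take $t=\log(8SA/(\alpha\delta))=O(L)$ and $b=\lceil C_1LH^3/\varepsilon^2\rceil$. The last two terms then sum to at most $\alpha H$, so each pair is bad with probability at most $\alpha\delta/(4S)$.

Fix a query pair. By Markov's inequality, with probability at least $1-\delta/2$ this pair is good and, for every $x$, the bad contexts have $\mu$-measure at most $\alpha$. Assume this holds.

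At a good pair, the selected action $\widehat a$ satisfies
$$q_{\widehat a}\ge\max_aq_a-2\alpha s_{\widehat a}-2\alpha H.\tag{B.8}$$
At any pair, $q_{\widehat a}\ge\max_aq_a-H$. Averaging over $z$ and using $\mathcal T\widehat V\ge\widehat V$, we find that under $\widehat\pi$,
$$\bar Y(x)\ge-2\alpha\,\mathbb E[Y_t^2\mid x_t=x]-3\alpha H.$$
Let $\Sigma=\mathbb E\sum_t\gamma^tY_t^2$, from any initial state. By (B.1), $\Sigma\le2H^2+4\alpha H\Sigma+6\alpha H^3$, and hence $\Sigma\le6H^2$. Telescoping gives
$$V^{\widehat\pi}(x_0)-\widehat V(x_0)=\mathbb E\sum_t\gamma^tY_t\ge-2\alpha\Sigma-3\alpha H^2\ge-15\alpha H^2.$$
At the query pair, (B.8) loses at most $3\alpha H^2$. Together with (B.7), this gives
$$V^{\widehat\pi}(x,z)\ge\max_a\{r(x,a,z)+\gamma P_{x,a,z}\widehat V\}-18\alpha H^2\ge V^\star(x,z)-\varepsilon.$$

**Step 5: counting samples.** A coarse block uses $O(A\rho NL)$ calls, and a fine block uses $O(ANL)$. Summing over blocks, states and $O(L)$ rounds gives $n=O(SA\rho NL^5)$. Since $N=O(L^5H^3/\varepsilon^2)$, the theorem follows. ∎

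### B.2 Proof of Lemma 2

Since $V(x)+Y^V=r+\gamma V(x')$ and $r^2+2\gamma rV(x')\le2H$, we have
$$(Y^V)^2\le\gamma V(x')^2-V(x)^2+2H-2V(x)Y^V.$$
Multiply by $\gamma^t$, take expectations and sum over $t$. The first two terms telescope to $-V(x_0)^2\le0$, which proves (B.1).

Now let $V=V^\star$ and $\pi=\pi^\star$, so that $\bar Y=0$. By (B.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_t\gamma^tY_t^2\le2H^2,\qquad\mathbb E\sum_t\gamma^t|Y_t|\le\sqrt2\,H^{3/2}.$$

For a second bound on the last sum, fix a state $x^\circ$ and put $\phi(x)=|V^\star(x)-V^\star(x^\circ)|$. The increment $V^\star(x_{t+1})-V^\star(x_t)$ differs from $Y_t$ by at most $1$, so its conditional mean lies in $[-1,1]$. By Jensen's inequality when $x_t\ne x^\circ$, and directly when $x_t=x^\circ$,
$$\mathbb E[\phi(x_{t+1})\mid x_t]\ge\phi(x_t)-1+\mathbf 1\{x_t=x^\circ\}\,\mathbb E[|Y_t|\mid x_t].$$
Since $(1-\gamma)\phi\le1$, it follows that
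$$\mathbb E\big[\mathbf 1\{x_t=x^\circ\}|Y_t|\big]\le2+\mathbb E[\gamma\phi(x_{t+1})-\phi(x_t)].$$
The discounted sum of the right-hand side is $2H-\phi(x_0)\le2H$. Summing over $x^\circ$ gives $\mathbb E\sum_t\gamma^t|Y_t|\le2SH$.

The two bounds together give $\mathbb E\sum_t\gamma^t|Y_t|\le2\rho H$, and (B.2) follows. ∎

### B.3 Proof of Lemma 3

We first record the accuracy of the estimator (3.2).

**Lemma 4.** *Fix $x$, $z$, a payoff $f$ and a batch size $b\le N$. Write $g=g_f(z)$. For every action $a$,*
$$b\,\mathbb E(G_b[f]-g)^2\lesssim\iota^2\Big[b\big(g-q_f(a,z)\big)^2+s_f(a,z)+\min\Big\{H|g|,\frac{H^2}b\Big\}+1\Big].$$

*Proof.* See Appendix B.4.

Write $f=f_{V,\lambda}$, $f_0=Y^U$ and $\bar u=1+u$. Fix $z$ and take $a=a_\lambda(z)$. Let $M_1$ and $M_2$ be the means of $|Y^V|$ and $(Y^V)^2$ at $(x,a,z)$, so that
$$v(\lambda)=\mathbb E_z[M_2+HM_1/\rho].$$
By (3.1),
$$q_f(a,z)=g_f(z),\qquad s_f(a,z)\le4M_2,\qquad|g_f(z)|\le2M_1.$$
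Also $|f_0-Y^V|\le u$, so $|f-f_0|\le\bar u$. Hence
$$|g_{f_0}(z)-g_f(z)|\le\bar u,\qquad g_{f_0}(z)-q_{f_0}(a,z)\le2\bar u,\qquad s_{f_0}(a,z)\le2M_2+2u^2.$$

We apply Lemma 4 with this action, noting that $H\le2^{\ell_0}\le2H$. The first term of the minimum gives
$$2^\ell\,\mathbb E\big[(\Gamma_\ell-g_{f_0}(z))^2\mid z\big]\lesssim\iota^2(M_2+HM_1+H\bar u^2),\qquad-1\le\ell\le\ell_0.\tag{B.9}$$
For $\ell=-1$, this holds directly because $g_{f_0}(z)^2\le8M_2+2\bar u^2$. The second term of the minimum gives
$$2^\ell\,\mathbb E\big[(\Gamma_\ell-g_f(z))^2\mid z\big]\lesssim\iota^2(M_2+H\bar u^2),\qquad\ell_0\le\ell\le\ell_1.\tag{B.10}$$
For $\ell=\ell_0$, we applied the lemma to $f_0$ and used $2^{\ell_0}(g_{f_0}-g_f)^2\le2H\bar u^2$.

Each increment $\Gamma_\ell-\Gamma_{\ell-1}$ is the difference of two errors in (B.9), or of two errors in (B.10). Averaging over $z$ and using the independence of the samples,
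$$\operatorname{Var}\Phi\lesssim\frac{\iota^2\ell_1}{\rho N}\,\mathbb E_z[M_2+HM_1+H\bar u^2],\qquad\operatorname{Var}\Psi\lesssim\frac{\iota^2\ell_1}N\,\mathbb E_z[M_2+H\bar u^2].$$
The means telescope to $\mathbb E\Phi+\mathbb E\Psi=\mathbb E\Gamma_{\ell_1}$. By (B.10) and Jensen's inequality,
$$\big(\mathbb E\Gamma_{\ell_1}-F(\lambda)\big)^2\lesssim\frac{\iota^2}N\,\mathbb E_z[M_2+H\bar u^2].$$
Since $\rho\ge1$, all three quantities satisfy the claimed bound. ∎

### B.4 Proof of Lemma 4

Abbreviate $q_a=q_f(a,z)$ and $s_a=s_f(a,z)$, and put $\beta=H\sqrt{\iota/b}$. Apply (A.1) to $f$ and to $f^2$. With probability at least $1-4Ae^{-\iota}$, every action satisfies
$$|\widehat q_a-q_a|\le\sqrt{2s_a\iota/b}+3H\iota/b,\qquad|\widehat s_a-s_a|\le3\beta\sqrt{s_a}+3\beta^2.$$
The second inequality implies $|\sqrt{\widehat s_a}-\sqrt{s_a}|\le4\beta$. With $\tau=9H\iota/b$, we obtain
$$q_a-3\sqrt{s_a\iota/b}-\tau\le\widehat q_a-\sqrt{2\widehat s_a\iota/b}\le q_a+\tau.$$

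Now fix $a$. The maximum in (3.2) lies within $g-q_a+3\sqrt{s_a\iota/b}$ of some point $y\in[g-\tau,g+\tau]$. For any such point, $\operatorname{soft}_\tau(y)$ lies between $0$ and $g$, and within $2\tau$ of $g$. Soft thresholding is $1$-Lipschitz, and clipping can only move the estimate toward $g$. Hence
$$|G_b[f]-g|\le g-q_a+3\sqrt{s_a\iota/b}+\min\{|g|,2\tau\}.$$
Moreover, $b\min\{|g|,2\tau\}^2\lesssim\iota^2\min\{H|g|,H^2/b\}$.

On the complementary event the error is at most $4H$. This contributes at most $64AH^2e^{-\iota}=1/N\le1/b$ to the mean squared error. ∎

## C Analysis of the hard instances (Proof of Theorem 2)

### C.1 Proof of Theorem 2

Set
$$k=\min\{\lfloor S/12\rfloor,\lfloor\sqrt H\rfloor\},\qquad D=\frac k8,\qquad p=\frac kH,\qquad\Delta=\frac{2^{11}\varepsilon}{kH}.$$
Then $k\ge1$ and $\rho/24\le k\le\rho$. For a small enough $c$, the assumption $\varepsilon\le c\rho$ gives $\Delta H\le1/512$. Let $\mu$ be uniform.

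**A reference walk.** Let $\Pi$ be the following Markov chain on the levels $0,\dots,k+1$. From an interior level $1\le i\le k$, it moves up or down with probability $1/2$ each. From an end level, it moves inward with probability $1/k$ and otherwise stays. Its stationary distribution $\nu$ gives mass $1/4$ to each end level and $1/(2k)$ to each interior level. Give level $i$ the height
$$h_i=H/2+iD\in[H/2,3H/4].$$

**Ladders.** A *ladder* has, at each level $i$, a decision state $d_i$ and two test states $t_{i,1},t_{i,2}$. Their rewards are
$$r(d_i)=h_i/H,\qquad r(t_{i,1})=r(t_{i,2})=h_i-\gamma(\Pi h)_i.$$
These lie in $[0,1]$ because $|(\Pi h)_i-h_i|\le1/8$. There is also a common absorbing state $\bot$ with reward zero. The transitions are as follows.

- At $d_i$, action $1$ leads to $t_{i,1}$, and every other action leads to $t_{i,2}$.
- At a test state of an end level $i$, every action leads to $d_{i'}$ with $i'\sim\Pi(i,\cdot)$.
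- At a test state $t$ of an interior level $i$, action $A$ leads to $d_{i-1}$. For $a<A$, each triple $(t,a,z)$ is either *safe* or *unsafe*. A safe triple leads to $d_{i+1}$. An unsafe triple leads to $\bot$ with probability $p$, and to $d_{i+1}$ otherwise.

The MDP contains $\lfloor(S-2)/(3k+6)\rfloor\ge1$ ladders, the state $\bot$, and a start state $x_{\rm in}$. The start state has reward zero and leads to $d_i$ in a uniformly random ladder, with $i\sim\nu$. Any remaining states are absorbing and have reward zero.

Call an interior level of a ladder a *site*. The number of sites is $K\ge(S-2)/18\ge S/22$.

**The prior.** Independently at each site $j$, choose $\xi_j\in\{1,2\}$ uniformly. Give the test state with index $\xi_j$ the parameter $\theta=1/2$, and give the other one $\theta=1/2-\Delta$. At a test state with parameter $\theta$, make each triple safe independently with probability
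$$\beta(\theta)=1-(1-\theta)^{1/(A-1)}.$$
A context then has a safe action with probability $\theta$.

Call an instance *typical* if, at every interior test state, the fraction of contexts with a safe action is within $\Delta/64$ of $\theta$. By Hoeffding's inequality and the assumption on $|\mathcal Z|$, an instance is typical with probability at least $0.99$.

For a policy $\pi$, let $\operatorname{err}(\pi)$ be the fraction of pairs $(j,z)$ for which $\pi$, at the decision state of site $j$, selects the test state whose index differs from $\xi_j$.

**Lemma 5.** *In a typical instance, $\operatorname{err}(\pi)>1/8$ implies $V^\star(x_{\rm in},z)-V^\pi(x_{\rm in},z)>\varepsilon$ for every $z$.*

*Proof.* See Appendix C.2.

**Lemma 6.** *Under the prior, the policy extracted by any algorithm satisfies*
$$\mathbb E\operatorname{err}(\widehat\pi)\ge\frac12-\frac12\sqrt{\frac{16p\Delta^2}{A-1}\Big(\frac nK+m^\circ\Big)}.$$

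*Proof.* See Appendix C.3.

Suppose that the square root is at most $1/4$. Then $\mathbb E\operatorname{err}(\widehat\pi)\ge3/8$, and so $\mathbb P(\operatorname{err}(\widehat\pi)>1/8)\ge2/7$. By Lemma 5, the policy fails at $x_{\rm in}$ with probability at least $2/7-0.01>1/4$ under the prior. The same then holds for some fixed instance, which contradicts correctness. Therefore
$$\frac nK+m^\circ>\frac{A-1}{256p\Delta^2}=2^{-30}\,\frac{(A-1)kH^3}{\varepsilon^2}.$$
The bounds $K\ge S/22$, $k\ge\rho/24$ and $A-1\ge A/2$ complete the proof. ∎

### C.2 Proof of Lemma 5

Call a policy *regular* if, at every interior test state, it takes a safe action when one exists and action $A$ otherwise.

**The value of a regular policy.** Fix a ladder and a regular policy $\pi$. The levels of successive decision states form a Markov chain $\Pi^\pi$. It agrees with $\Pi$ at the ends, and moves up from an interior level $i$ with some probability $\theta_i^\pi$. In a typical instance, $|\theta_i^\pi-1/2|\le2\Delta$.

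The rewards were chosen so that $h_i=r(d_i)+\gamma r(t_{i,1})+\gamma^2(\Pi h)_i$. Subtracting this from the two-step Bellman equation, the vector $e_i=V^\pi(d_i)-h_i$ satisfies
$$e=\gamma^2(\Pi^\pi-\Pi)h+\gamma^2\Pi^\pi e.\tag{C.1}$$
At interior levels, $((\Pi^\pi-\Pi)h)_i=2D(\theta_i^\pi-1/2)$. Put $H_2=\gamma^2/(1-\gamma^2)\in[H/6,H/2]$. Then
$$\|e\|_\infty\le4D\Delta H_2\le2D\Delta H\le D/2.\tag{C.2}$$
It follows that $\|(\Pi^\pi-\Pi)e\|_\infty\le8D\Delta^2H$. Multiplying (C.1) by $\nu$ and using $\nu\Pi=\nu$ gives
$$\Big|\nu e-\frac{H_2D}k\sum_{i=1}^k\Big(\theta_i^\pi-\frac12\Big)\Big|\le8H_2D\Delta^2H.\tag{C.3}$$

**Reduction to regular policies.** Given any policy $\pi$, let $\pi'$ be a regular policy that agrees with it at all decision states. By (C.2), at every interior level,
$$D\le V^{\pi'}(d_{i+1})-V^{\pi'}(d_{i-1})\le3D,\qquad pV^{\pi'}(d_{i+1})\ge pH/2=4D.$$
With respect to $V^{\pi'}$, a safe action is therefore better than action $A$, which is in turn better than an unsafe action. So applying the Bellman operator of $\pi$ to $V^{\pi'}$ does not increase it. By monotonicity, $V^\pi\le V^{\pi'}$. Since the two policies have the same error, we may assume that $\pi$ is regular.

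**Comparison with the correct choices.** Let $\pi^\circ$ be a regular policy with $\operatorname{err}(\pi^\circ)=0$. By typicality, the average of $\theta^{\pi^\circ}-\theta^\pi$ over all sites is at least $\Delta\operatorname{err}(\pi)-\Delta/32$. Averaging (C.3) over the ladders gives
$$V^{\pi^\circ}(x_{\rm in},z)-V^\pi(x_{\rm in},z)\ge\gamma H_2D\Delta\Big(\operatorname{err}(\pi)-\frac1{32}-16\Delta H\Big).$$
The expression in parentheses exceeds $1/16$, and $\gamma H_2\ge H/12$. The difference is therefore at least $Hk\Delta/1536>\varepsilon$. ∎

### C.3 Proof of Lemma 6

Write $\beta_1=\beta(1/2)$ and $\beta_2=\beta(1/2-\Delta)$. A union bound gives $\theta\le(A-1)\beta(\theta)$, so both numbers lie in $[1/(4(A-1)),1/2]$. The mean value theorem gives $|\beta_1-\beta_2|\le2\Delta/(A-1)$. Bounding relative entropy by the $\chi^2$-divergence, we obtain
$$\mathrm{KL}\big(\mathrm{Ber}(\beta_1)\,\|\,\mathrm{Ber}(\beta_2)\big)\le\frac{32\Delta^2}{A-1},\tag{C.4}$$
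and the same bound holds with the arguments exchanged.

Fix a site $j$ and a context $z$. Consider the offline phase followed by the query at the decision state of site $j$ with context $z$. Let $n_j$ count the offline calls at the two test states of this site. The whole experiment makes at most $n_j+m^\circ$ calls at these two states. All other transitions are independent of site $j$, so we may reveal them in advance.

Simulate each call to a triple $(t,a,z')$ at these two states, with $a<A$, as follows. First toss an independent coin with heads probability $p$.

- On tails, return the decision state one level up. This outcome does not depend on whether the triple is safe.
- On heads, read the safety bit of the triple. Return the decision state one level up if it is safe, and $\bot$ otherwise.

This reproduces the generative model exactly. Add the coins and the bits read to the transcript, and let $\mathbb P_1$ and $\mathbb P_2$ be its laws given $\xi_j=1$ and $\xi_j=2$.

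Only a bit read for the first time has a different conditional law under the two hypotheses, and such a bit is independent of the past given $\xi_j$. The expected number of bits read is at most $p$ times the expected number of calls. The chain rule and (C.4) give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\frac{32p\Delta^2}{A-1}\big(\mathbb E[n_j\mid\xi_j=1]+m^\circ\big),$$
and symmetrically for $\mathrm{KL}(\mathbb P_2\|\mathbb P_1)$. Averaging Pinsker's inequality over the two directions yields
$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)^2\le\frac{16p\Delta^2}{A-1}\big(\mathbb En_j+m^\circ\big).$$

The algorithm selects the wrong test state with probability at least $(1-\mathrm{TV}(\mathbb P_1,\mathbb P_2))/2$. Averaging over $j$ and $z$, and using Jensen's inequality with $\sum_jn_j\le n$, proves the lemma. ∎
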